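\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ltot}{l^{\mathrm{total}}}
\newcommand{\ltar}{l_{\mathrm{target}}}
\newcommand{\ltark}{l_{\mathrm{target}}^{(k)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Meta-Learning One-Step Least Squares Solvers
without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer that is trained on a few tasks is useful only if it also solves
new ones. Gautam, Pfrommer and Sojoudi proved such a guarantee for shifted
least squares problems: as a matrix step size is meta-trained by gradient
descent, the loss after a single step on an unseen task converges linearly to
the optimum. Most of their proof is spent showing that the meta-training loss
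is strongly convex. We give a shorter proof in which that step is not needed.
The one-step error on the new task is a fixed linear combination of the
one-step errors on the training tasks, and these decay geometrically whether
or not strong convexity holds. The same argument extends the theorem to
training sets that do not span the parameter space.
\end{abstract}

\section{Introduction}
The speed of a first-order method depends on how its gradients are scaled, and
meta-learning seeks to infer a good scaling from previously solved tasks.
Gautam, Pfrommer and Sojoudi \cite{gps} do this by writing the update rule as
a differentiable convex optimization (DCO) with trainable parameters. Their
DCO General Descent (DCOGD) rule multiplies the gradient by a learned matrix
$B$. Their main theorem concerns least squares tasks that are translates of
one another. It states that if the initial errors of the training tasks span
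the parameter space, then the excess loss after one DCOGD step on any new task
decays geometrically in the number of meta-training steps.

The proof in \cite{gps}, which is the only one we know of, passes through the
convergence of $B$. It differentiates the meta-training loss with respect to
$B$, vectorizes the result, identifies the Hessian as a Kronecker product, and
shows that this product is positive definite. It then cites the convergence
theorem for gradient descent (GD) on smooth, strongly convex functions, and
returns to the new task through a local Lipschitz bound. The theorem itself,
however, is a statement about losses, and it can be proved by comparing losses
directly.

\subsection{Contributions}
This note proves \cite[Theorem~1]{gps} at full strength from the
Cauchy--Schwarz inequality and the diagonalization of a quadratic form. The
proof computes no matrix derivative or Hessian, checks no definiteness or
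Lipschitz condition, and cites no convergence theorem. The spanning hypothesis
is used once, to write the initial error of the new task as a combination of
the initial errors of the training tasks.

As a result, the proof covers any training set and any new task in its span,
including cases where the meta-training loss is not strongly convex. In
remarks that are separate from the proof, we show that neither this set of
tasks nor the resulting range of step sizes can be enlarged.

\subsection{Related Works}
\subsubsection{Learned Preconditioners}
The setting, the theorem under the spanning hypothesis, and the use of the
Newton matrix $\frac12(X^\top X)^{-1}$ as the ideal meta-parameter all come
from \cite{gps}. Measuring a learned matrix by its deviation from the inverse
Hessian is also an established device. In \cite{liao}, it underlies a
small-step approximation of the learning dynamics on a quadratic with a
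randomly moving minimizer. In \cite[Section~3.3]{chu}, it is used to show that
online hypergradient descent learns the inverse Hessian when the gradient
directions are uniformly independent. That work also observes that fast
progress only requires the deviation to be small along the gradient. The work
\cite{fahy} trains preconditioners on the average one-step loss, and shows
that one matrix can solve several training tasks in a single step if their
gradients are linearly independent. It handles unseen tasks by regularizing
toward GD.

\subsubsection{Iterative Methods for Quadratics}
Following GD along the principal axes of a quadratic is the classical analysis
of the Richardson and Landweber iterations \cite{richardson,landweber}. It is
well known that least squares losses converge linearly under GD without strong
convexity \cite{karimi}, and exact step size ranges for linear matrix
equations appear in \cite{zhou}. Our passage from training tasks to new tasks
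is a quantitative form of an observation from quasi-Newton theory: a matrix
that agrees with the inverse Hessian on some vectors agrees with it on their
span \cite[Chapter~6]{nw}. We claim none of these ingredients as new. Our
contribution is to combine them so that the strong convexity argument of
\cite{gps} can be dropped.

\subsection{Notation}
We follow the notation of \cite{gps} where possible. The Euclidean norm is
$\|\cdot\|_2$, and $[N]=\{1,\dots,N\}$. The space $\R^{p\times p}$ carries the
entrywise inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with
norm $\|\cdot\|_F$. A subscript $i\in[N]$ refers to a training task, and the
same symbol without a subscript refers to the new task, called the
\emph{target}. We write $B^{(k)}$ for the meta-parameter after $k$ meta-steps,
so $B^{(0)}$ is its initial value. Counting from $1$ instead would change only
a constant factor in the bound.

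\section{Background}\label{sec:background}
We recall the spectral theorem in the form used below. If $q$ is a nonnegative
quadratic form on a finite-dimensional real inner product space, then there is
an orthonormal basis in whose coordinates $d_j$
\begin{align}\label{eq:axes}
    q=\sum_j \lambda_j d_j^2, \qquad \lambda_j\ge 0.
\end{align}
Some of the $\lambda_j$ may be zero. As in any orthonormal basis, the
coordinates of the gradient $\nabla q$ are the partial derivatives
$\partial q/\partial d_j=2\lambda_j d_j$.

\section{Meta-Optimization Framework}
This section restates \cite[Algorithm~1]{gps} in the case covered by the
theorem: the inner optimizer is DCOGD, the inner horizon is $T=1$, the
meta-optimizer is GD, and each task is validated on its own training loss.

\subsection{Inner Optimization Loop}
Training task $i$ has a loss $l_i:\R^p\to\R$ and a fixed initial point
$\theta_i^{(1)}$, with gradient $G_i=\nabla l_i(\theta_i^{(1)})$. Given
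$B\in\R^{p\times p}$, DCOGD minimizes
$(BG_i)^\top\theta+\frac12\|\theta-\theta_i^{(1)}\|_2^2$ over $\theta$. It
therefore returns $\theta_i^{(1)}-BG_i$.

\subsection{Meta-Learning Loop}
Starting from any $B^{(0)}$, the meta-learner runs GD with step size $\eta>0$
on the average one-step loss:
\begin{align}
    \ltot(B)&=\frac1N\sum_{i=1}^N l_i\big(\theta_i^{(1)}-BG_i\big),
    \nonumber\\
    B^{(k+1)}&=B^{(k)}-\eta\nabla\ltot\big(B^{(k)}\big).\label{eq:meta}
\end{align}
The learned rule is tested on a target task with loss $\ltar$, initial point
$\theta^{(1)}$ and gradient $G=\nabla\ltar(\theta^{(1)})$. Its one-step loss
after $k$ meta-steps is
\begin{align*}
    \ltark=\ltar\big(\theta^{(1)}-B^{(k)}G\big).
\end{align*}

\section{Theory}
Fix $X\in\R^{n\times p}$ with $X^\top X$ invertible, and fix $y\in\R^n$. The
training losses are the shifted least squares objectives
\begin{align}\label{eq:tasks}
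    l_i(\theta)=\|X\theta-(y+X\Delta_i)\|_2^2,\qquad \Delta_i\in\R^p,
\end{align}
and $\ltar$ has the same form with its own shift $\Delta$. Let
$\theta'=(X^\top X)^{-1}X^\top y$ and $l^*=\|X\theta'-y\|_2^2$. Since
$X^\top(X\theta'-y)=0$, the Pythagorean theorem gives
\begin{align}\label{eq:pyth}
    l_i(\theta)=l^*+\|X(\theta-\Delta_i-\theta')\|_2^2,
\end{align}
and likewise for the target. Thus every task has minimum value $l^*$, and the
initial errors are
\begin{align*}
    Z_i=\theta_i^{(1)}-\Delta_i-\theta',\qquad
    Z=\theta^{(1)}-\Delta-\theta'.
\end{align*}
The last sentence of the following result is \cite[Theorem~1]{gps}.

\begin{theorem}\label{thm:main}
Fix training tasks \eqref{eq:tasks} with arbitrary initial points. For every
sufficiently small $\eta>0$ there is an $\epsilon\in(0,1)$ with the following
property. For every $B^{(0)}$, every target task with
$Z=\sum_{i=1}^N c_iZ_i$ for some $c\in\R^N$, and every $k\ge0$, the iteration
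\eqref{eq:meta} satisfies
\begin{align}\label{eq:bound}
    \ltark-l^*\le N\|c\|_2^2\,\big(\ltot(B^{(0)})-l^*\big)(1-\epsilon)^k.
\end{align}
In particular, if $Z_1,\dots,Z_N$ span $\R^p$, then
$0\le\ltark-l^*\le O((1-\epsilon)^k)$ for every target task.
\end{theorem}

\begin{proof}
Write $B=\frac12(X^\top X)^{-1}+D$. By \eqref{eq:pyth} we have
$G_i=2X^\top XZ_i$, so one inner step turns the error $Z_i$ into
$Z_i-BG_i=-DG_i$. The same holds for the target. Hence, by \eqref{eq:pyth}
again,
\begin{align*}
    \ltot(B)-l^*&=\frac1N\sum_{i=1}^N\|XDG_i\|_2^2=:q(D),\\
    \ltark-l^*&=\|XD^{(k)}G\|_2^2.
\end{align*}

\emph{(1) The training loss controls the target loss.} Multiplying
$Z=\sum_ic_iZ_i$ by $2X^\top X$ gives $G=\sum_ic_iG_i$. By Cauchy--Schwarz,
\begin{align*}
    \|XDG\|_2^2=\Big\|\sum_{i=1}^N c_i\,XDG_i\Big\|_2^2
    \le N\|c\|_2^2\,q(D).
\end{align*}

\emph{(2) The training loss decays.} The function $q$ is a nonnegative
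quadratic form in $D$, and \eqref{eq:meta} is GD on $q$. In the coordinates
\eqref{eq:axes}, a meta-step multiplies $d_j$ by $1-2\eta\lambda_j$. Take any
$\eta>0$ with $\eta\lambda_j<1$ for all $j$. Then we can choose
$\epsilon\in(0,1)$ so that $(1-2\eta\lambda_j)^2\le1-\epsilon$ whenever
$\lambda_j>0$. The terms with $\lambda_j=0$ contribute nothing to $q$, so
\begin{align*}
    q(D^{(k)})&=\sum_j\lambda_j(1-2\eta\lambda_j)^{2k}\big(d_j^{(0)}\big)^2\\
    &\le(1-\epsilon)^k\,q(D^{(0)}).
\end{align*}
The two steps together give \eqref{eq:bound}.
\end{proof}

Theorem~\ref{thm:main} says that the meta-learner learns to solve, in one
step, every task whose initial error is a linear combination of those it has
seen. The role of the spanning hypothesis is to make every task such a
combination. The remarks below are not used in the proof.

\begin{remark}[Convergence of the meta-parameter]
The convergence of $B^{(k)}$, which is the main intermediate step in
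\cite{gps}, now follows from the theorem. Suppose the $Z_i$ span $\R^p$. Apply
\eqref{eq:bound} to $p$ targets whose gradients $G$ are the standard basis
vectors, and add the results. This gives
$\|XD^{(k)}\|_F^2=O((1-\epsilon)^k)$. Since $X$ is injective,
$\|B^{(k)}-\frac12(X^\top X)^{-1}\|_F^2=O((1-\epsilon)^k)$.
\end{remark}

\begin{remark}[The span condition is necessary]
Suppose $Z$ is outside the span of the $Z_i$. Then $G$ has a nonzero component
$w$ orthogonal to the span of the $G_i$. The initialization $D^{(0)}=ww^\top$
has $q(D^{(0)})=0$, so it minimizes $q$ and GD never moves. For every $\eta$
and $k$, we then have $\ltark-l^*=\|w\|_2^4\,\|Xw\|_2^2>0$. This example also
shows that $\ltot$ is not strongly convex when the $Z_i$ fail to span $\R^p$,
although \eqref{eq:bound} still holds on their span.
\end{remark}

\begin{remark}[The exact range of step sizes]
Let $C=\frac1N\sum_iG_iG_i^\top$ and assume $C\ne0$. Take orthonormal
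eigenbases $\{u_a\}$ of $X^\top X$ and $\{v_b\}$ of $C$, with eigenvalues
$\alpha_1\ge\dots\ge\alpha_p$ and $\gamma_1\ge\dots\ge\gamma_p$. The matrices
$u_av_b^\top$ form an orthonormal basis of $\R^{p\times p}$, and for
$D=\sum_{a,b}d_{ab}u_av_b^\top$,
\begin{align*}
    q(D)=\operatorname{tr}(D^\top X^\top XDC)
    =\sum_{a,b}\alpha_a\gamma_b\,d_{ab}^2.
\end{align*}
So the $\lambda_j$ are the products $\alpha_a\gamma_b$, and the proof applies
whenever $0<\eta<1/(\alpha_1\gamma_1)$. If $\eta\ge1/(\alpha_1\gamma_1)$, then
$D^{(0)}=u_1v_1^\top$ gives $q(D^{(k)})\ge\alpha_1\gamma_1>0$ for all $k$.
Convergence then fails for at least one of the targets with $Z=Z_i$.
\end{remark}

\section{Conclusion}
The one-step guarantee of Gautam, Pfrommer and Sojoudi follows from two
elementary facts. The one-step error depends linearly on the initial error,
and GD with a small step size drives any nonnegative quadratic form to zero
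geometrically. Neither fact requires the meta-training loss to be strongly
convex. Dropping that requirement shortens the proof and identifies, for an
arbitrary training set, exactly which new tasks are learned from every
initialization.

\end{document}
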